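# On the Joint Distributions Entailed by Consistent Masked Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked model predicts each variable from any subset of the others. Its predictions describe a probability distribution only if they are mutually consistent. Majid et al. (2025) wrote such models as a sum of embeddings followed by a head, analyzed the logistic head on binary data, and asked which joint distributions richer heads such as multi-layer perceptrons (MLPs) entail. We answer this question for MLP heads of any fixed size and depth, with arbitrary real weights. For sigmoid, tanh, SiLU and GELU heads over any finite alphabet, consistency forces each prediction to depend on a *bounded number of positions*, however many variables there are. On binary data the joint then splits into *independent blocks of bounded size*, and the same holds for ReLU heads. Softplus heads allow large binary blocks, but each is a *mixture of boundedly many product distributions*. We give converse constructions. Finally, we exhibit sparse Bayesian networks on $d$ binary variables for which inconsistent predictors reach any accuracy with constant memory, while consistent predictors, with any head, need $\Omega(d)$ bits to beat a fixed constant loss.

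## 1 INTRODUCTION

Masked language models, masked autoencoders and masked diffusion models all learn many conditionals $p(x_i\mid x_S)$ with one network. These conditionals are then combined to score and generate data, as though they came from one joint distribution. Nothing in the usual architectures guarantees that they do. It is therefore natural to ask what a network can still express once we insist on such a joint.

Majid et al. (2025) made this question precise. They showed that any family of conditionals can be computed by adding up embeddings of the observed values and applying a head $g$. For binary variables and a logistic $g$, they proved that consistency leaves only very simple joints. They expected more complex heads to give richer distributions and left their characterization open. Their experiments with MLP heads showed only modest gains.

In this paper we characterize the joints entailed by MLP heads as the number of variables $d$ grows. The embeddings still have order $d^2$ free real parameters, and every prediction is allowed to use every position. We show that consistency removes almost all of this freedom. With the common smooth activations, each predictor must ignore all but boundedly many positions (Theorem 3.1). For binary data we also describe the joint itself, for ReLU as well as smooth heads (Theorem 3.2). Even a long two-state Markov chain is excluded.

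We then let the head be arbitrary. For binary data, we show that the predictor of one variable determines the whole law of its independent block (Theorem 4.1). Every predictor in a block must therefore remember whatever any of them needs. This gives a linear memory lower bound for consistent models, even when they only have to approximate the data (Theorem 4.2).

**Related Work.** *Compatibility of conditionals* is a classical subject (Besag, 1974; Arnold and Press, 1989). Yang et al. (2015) determine the joints compatible with exponential-family conditionals when one variable is masked. The closest result to ours is Theorem 4.9 of Majid et al. (2025), which concerns two symbols and no hidden neurons. Recent work studies inconsistency in masked language models (Sana et al., 2026) and conditional neural processes (Young, 2026). Emerson (2026) proves that compatibility of circuit-encoded conditionals is hard to decide. Broadrick et al. (2025) show, under a complexity assumption, that multilinear circuits miss some functions with tractable marginals. Our results need no complexity assumption.

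The link between predictive sufficient statistics and mixture models is well known for infinite exchangeable sequences (see Fortini and Petrone, 2024). We assume neither symmetry nor an infinite sequence, and derive both from the network. Part (a) of Theorem 4.1 is due to Geiger and Heckerman (1993). Our Lemma A.1 is related to the o-minimal Littlewood–Offord theorem of Fox et al. (2023). We also adapt the sensitivity argument of Simon (1983), and we follow Fefferman (1994) in studying a network through its complex singularities.

## 2 PRELIMINARIES

Let $p$ be a strictly positive distribution on $[K]^d$. A *context* is a string $\omega\in([K]\cup\{*\})^d$, where $*$ marks a masked position. We write $p(\omega)$ for the probability of agreeing with $\omega$ at its unmasked positions. The *predictor* of position $i$ is the map $\omega\mapsto p(x_i=\cdot\mid\omega)$ on contexts with $\omega_i=*$. The *blocks* of $p$ are the parts of the finest partition of $[d]$ into mutually independent sets.

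A family $f_i(\cdot\mid\omega)$ is *consistent* if it consists of the predictors of some $p$. By Theorem 4.6 of Majid et al. (2025), this is equivalent to the *swap identities*

$$f_i(a\mid\omega)\,f_j(b\mid\omega,x_i=a)=f_j(b\mid\omega)\,f_i(a\mid\omega,x_j=b) \tag{1}$$

for all $i\ne j$, all symbols $a,b$, and all $\omega$ masking $i$ and $j$.

**Definition 2.1 (Pooled Model).** *A pooled model has the form*

$$f_i(\cdot\mid\omega)=g_i(z_i(\omega)),\qquad z_i(\omega)=\sum_{j\ne i}w_{ij}(\omega_j)\in\mathbb R^D,\qquad w_{ij}(*)=0 .$$

*An $N$-neuron head $g_i$ is the softmax of a feedforward network with at most $N$ hidden neurons and activation $\sigma$. Depth, skip connections and real weights are unrestricted. Let $\mathcal P_\sigma(N)$ be the set of distributions, on any number of variables, whose predictors form a pooled model with $N$-neuron heads.*

This includes the parameterization of Majid et al. (2025, Proposition 4.8) with an MLP head, since their mask embeddings can be absorbed into the biases of $g_i$. A head reads at most $N+K$ linear forms of its input, so we may take $D=N+K$.

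**Definition 2.2 (Regular Activation).** *An activation is regular if it is real analytic, is definable in an o-minimal expansion of $(\mathbb R,+,\cdot,\exp)$, and satisfies $\sigma(u)=a_\pm u+b_\pm+o(1)$ as $u\to\pm\infty$. A regular activation is called meromorphic if it extends meromorphically to $\mathbb C$.*

Sigmoid, tanh, SiLU, GELU and softplus are regular, with definability given by Wilkie (1999). All but softplus are meromorphic.

## 3 JOINT DISTRIBUTIONS OF MLP HEADS

We begin with arbitrary alphabets. The proofs for this section are in Appendices A and B.

**Theorem 3.1 (Collapse of Consistent Predictors).** *Let $\sigma$ be regular. There is a constant $C=C(N,K,\sigma)$ with the following property. For every $p\in\mathcal P_\sigma(N)$ and every position $o$, there is a set $E$ of at most $C$ other positions such that*

$$p(x_o=a\mid\omega)\ \propto\ \sum_{h=1}^{C}\nu_h(a,\omega_E)\prod_{j\notin E:\ \omega_j\ne *}\chi_{hj}(\omega_j) \tag{2}$$

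*for some $\nu_h\ge0$ and $\chi_{hj}>0$. If $\sigma$ is meromorphic, the predictor of $o$ depends only on $\omega_E$.*

The constant does not depend on $d$, on the embedding dimension, or on the size or precision of the weights. Whatever its depth, a consistent network computes the naive Bayes formula (2). With GELU or tanh, it is a lookup table on a few fixed positions.

For binary variables we obtain the joint distribution.

**Theorem 3.2 (Binary Joints).** *Let $K=2$. There is a constant $C=C(N,\sigma)$ such that every $p\in\mathcal P_\sigma(N)$ satisfies the following.*

*(a) If $\sigma$ is ReLU or meromorphic, every block of $p$ has at most $C$ variables.*

*(b) If $\sigma$ is regular, the law of every block is a mixture of at most $C$ product distributions.*

The next result shows that these structures do occur.

**Proposition 3.3 (Converses).** *Let $p$ be positive.*

*(a) If every predictor of $p$ depends on at most $m$ positions, then $p\in\mathcal P_\sigma(K(K+1)^m)$ for every continuous non-polynomial $\sigma$.*

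*(b) If every block of $p$ is a mixture of at most $m$ positive product distributions, then $p\in\mathcal P_{\rm softplus}(Km)$.*

Thus a family of positive distributions has sigmoid, tanh, SiLU or GELU heads of bounded size *if and only if* its predictors use boundedly many positions. A binary family has such heads, or ReLU heads of bounded size, *if and only if* its blocks have bounded size. For softplus on binary data, the necessary and sufficient conditions differ only in whether mixture components may have zeros.

For example, take a stationary two-state Markov chain with positive transition probabilities and nonzero correlation. It is a single block, and the mutual information between its odd and even positions grows linearly in $d$. In a mixture of $C$ products this information is at most $\log C$. So no fixed head with any of the six activations represents long chains. Taking $N=0$ also shows that the count-based factors permitted by Theorem 4.9 of Majid et al. (2025) cannot contain large blocks. Their condition is necessary, as their appendix states, but not sufficient.

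The main idea for regular activations is that a small head cannot satisfy so many swap identities by accident. The identities must extend to a continuum of inputs. We can then feed the network the same position many times, as if it had been observed repeatedly. These repeated observations turn out to be exchangeable, so de Finetti's theorem supplies a latent variable. Along a ray, each neuron has only three possible limiting behaviors, which leaves finitely many latent values. Finally, a nontrivial finite mixture has logarithmic branch points in its logits. Softplus can produce these, and a meromorphic activation cannot.

## 4 THE MEMORY COST OF CONSISTENCY

We now allow arbitrary heads and ask only for an approximation of the data. The proofs for this section are in Appendix C and do not use Section 3, except in Theorem 4.2(c).

**Theorem 4.1 (One Predictor Determines Its Block).** *Let $p,q$ be positive distributions on $\{0,1\}^d$, and let $R$ be the block of $p$ containing $i$.*

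*(a) The predictor of $i$ depends on exactly the positions in $R\setminus\{i\}$.*

*(b) If $p$ and $q$ have the same predictor of $i$, then $R$ is a block of $q$ and $q(x_R)=p(x_R)$.*

The alphabet matters here. If $x_j=(a_j,b_j)$, and the bit pairs $(b_j,a_{j+1})$ are internally correlated but mutually independent, there is one block although each predictor uses at most two positions.

Our hard distribution is a sparse Bayesian network. Take a family of 3-regular expander graphs on $n$ vertices (Hoory et al., 2006). Give each vertex an independent uniform sign $U_v$. Give each edge $e=vv'$ the sign $Y_e=U_vU_{v'}Z_e$, where the $Z_e$ are independent signs of mean $1/10$. Let $p_d$ be the law of $(U,Y)$, with $d=5n/2$.

The *excess loss* of a model is

$$\mathcal L(f)=\mathbb E\ \mathrm{KL}\big(p_d(x_i=\cdot\mid x_S)\,\|\,f_i(\cdot\mid x_S)\big).$$

Here $x\sim p_d$, the size $|S|$ is uniform in $\{0,\dots,d-1\}$, and $S$ and $i\notin S$ are then uniform.

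A model *uses $B$ bits* if each vertex $v$ has a map $m_v$ into $\{0,1\}^B$ such that, when all edge variables $y$ are observed, the prediction of $U_v$ depends on $y$ only through $m_v(y)$. It may depend on the observed vertices in any way. A pooled model with any head and integer embeddings bounded by $M$ uses $\lceil D\log_2(2dM+1)\rceil$ bits. The definition also covers receptive fields of $B$ positions, and recurrent networks with a $B$-bit state that read $y$ first.

**Theorem 4.2 (Constant versus Linear Memory).** *There is an absolute constant $c>0$ such that the following hold.*

*(a) For every $\varepsilon>0$, a pooled ReLU model achieves $\mathcal L(f)\le\varepsilon$ with numbers of neurons and bits independent of $d$.*

*(b) For large $d$, every positive consistent model using at most $cd$ bits has $\mathcal L(f)\ge c$.*

*(c) Let $\sigma$ be ReLU or regular. For $d\ge d_0(N,\sigma)$, every consistent pooled model with $N$-neuron heads and arbitrary real weights has $\mathcal L(f)\ge c$.*

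Since $d$ bits store the whole input, (b) is tight up to the constant. The data are easy to predict by (a), so the cost in (b) and (c) is due to consistency alone.

## 5 CONCLUSION

A fixed MLP head does not give a consistent model access to rich joint distributions. It gives bounded-range dependence or, with softplus, a bounded number of latent classes per predictor. On binary data, an arbitrary head does not help on the networks $p_d$ unless the model stores a constant fraction of its input.

The constants in Section 3 come from o-minimality and Ramsey arguments and may be very large, whereas Theorem 4.2(b) is quantitative. All our lower bounds concern exact consistency. We have not settled ReLU heads or the memory bound for $K\ge3$, and we have not treated deep transformers with full attention.

# Supplementary Material

## A PROOFS FOR REGULAR ACTIVATIONS

We fix $N,K,\sigma$, and all constants may depend on them. A *token* is a pair $t=(j,b)$ of a position and a symbol. For a set $I$ of positions, write $w_I(t)=(w_{ij}(b))_{i\in I}$ and $z_I=(z_i)_{i\in I}$.

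We use two standard facts about o-minimal structures (van den Dries, 1998). First, the members of a definable family can be partitioned, definably in the parameters, into boundedly many connected $C^1$ cells. Second, a definable analytic function on $\mathbb R$ with infinitely many zeros vanishes. In particular:

> **(P)** A definable analytic function on a vector space that is periodic under a vector $w$ is constant in the direction $w$.

### A.1 Extending the Swap Identities

**Lemma A.1.** *For every definable family of subsets of $\mathbb R^r$ with empty interior there is an $L$ with the following property. If each $A_l$ consists of $0$ and a basis of $\mathbb R^r$, then no member contains a translate of $A_1+\dots+A_L$.*

*Proof.* We induct on the largest dimension $k<r$ of a member. A family of empty sets is trivial.

Partition each member $X$ into cells, and let $T(x)$ be the tangent space at $x$ of its cell. As $X$ and the subspace $T$ vary, the sets $\{x\in X:T(x)=T\}$ form a definable family. Hence each is a union of at most $M$ connected $C^1$ cells, each lying in one cell of $X$. These smaller cells have tangent spaces inside $T$, so each lies in one coset of $T$.

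Put $\Sigma=A_1+\dots+A_M$ and $X'=\{x:x+\Sigma\subseteq X\}\subseteq X$. Suppose $\dim X'=k$. Then $X'$ contains a $k$-dimensional cell $Y$ such that each translate $Y+a$, $a\in\Sigma$, lies in a single cell of $X$. For $y\in Y$, all spaces $T(y+a)$ equal the tangent space $T$ of $Y$ at $y$. So $\Sigma$ meets at most $M$ cosets of $T$. But a nonzero linear form vanishing on $T$ takes a nonzero value on every $A_l$, and hence takes at least $M+1$ values on $\Sigma$. This is a contradiction.

The sets $X'$ therefore form a definable family of dimension less than $k$. If $L'$ works for that family, take $L=M+L'$. □

**Lemma A.2 (Robust Spans).** *Let each element of a finite set carry some vectors in $\mathbb R^n$, and let $\varphi:\mathbb N\to\mathbb N$. We can delete a set $E$, of size bounded in terms of $n$ and $\varphi$, so that deleting up to $\varphi(|E|)$ further elements never changes the span of the remaining vectors. If $\varphi$ is constant, then $|E|\le n\varphi$.*

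*Proof.* Start with $E=\emptyset$. Whenever deleting at most $\varphi(|E|)$ elements lowers the dimension, add them to $E$. This happens at most $n$ times. □

**Lemma A.3 (Continuation).** *There is a function $e(k)$ with the following property. Let $p\in\mathcal P_\sigma(N)$ and $|I|\le k$. There is a set $E_I$ of at most $e(k)$ positions outside $I$ such that, with*

$$V_I=\operatorname{span}\{w_I(j,b):j\notin I\cup E_I\},\qquad \Lambda_I=\bigcup_{\omega\text{ masking }I}\big(z_I(\omega)+V_I\big),$$

*every $\lambda\in\Lambda_I$ determines a positive distribution $q^\lambda$ on $[K]^I$ whose predictors are*

$$q^\lambda(x_i=\cdot\mid\alpha)=g_i(\lambda_i+z_i(\alpha)). \tag{3}$$

*Proof.* Each swap identity for the right side of (3) is an analytic equation in $\lambda$. Its restrictions to affine subspaces, written in coordinates, belong to finitely many definable families depending only on $k$. Let $L$ be given by Lemma A.1 for those zero sets that have empty interior.

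Choose $E_I$ by Lemma A.2 with $\varphi=kDL$. We can then pick $L$ bases of $V_I$ made of token vectors from pairwise disjoint sets of positions outside $I\cup E_I$. Adjoin $0$ to obtain $A_1,\dots,A_L$.

Each coset in $\Lambda_I$ is $z_I(\omega)+V_I$ for some $\omega$ unmasked only within $E_I$. Every point of $z_I(\omega)+A_1+\dots+A_L$ comes from an actual context, so the swap identities hold there. By Lemma A.1, each identity holds on an open part of the coset, and by analyticity on all of it. Criterion (1) now gives $q^\lambda$. □

By the chain rule, $q^\lambda$ is analytic and definable in $\lambda$ on each coset. Moreover $q^{z_I(\omega)}=p(x_I=\cdot\mid\omega)$.

### A.2 A Finite de Finetti Representation

**Proposition A.4.** *Let a finite set $J$ of positions be partitioned into groups, and let $T=J\times[K]$. Let vectors $w_t$, $t\in T$, span a space $V$ of dimension at most $n$, even after up to $n$ groups are deleted. For each $j$, let $(r_{jb})_b$ be an $N$-neuron head composed with a linear map on $V$. Let $\rho_x$ be finitely many positive definable analytic functions on $V$ with sum $1$. Suppose that for all $v\in V$,*

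$$r_s(v)\,r_t(v+w_s)=r_t(v)\,r_s(v+w_t)\quad\text{for } s,t \text{ in different groups}, \tag{4}$$

$$\rho_x(v)=\sum_b r_{jb}(v)\,\rho_x(v+w_{jb})\quad\text{for all } x \text{ and } j\in J. \tag{5}$$

*Write $Wm=\sum_t m_tw_t$ and $\theta^m=\prod_t\theta_t^{m_t}$. Then there are $H\le3^{Nn}$ distinct points $\theta_h$, each a tuple of positive probability vectors indexed by $J$, and weights $\nu_{hx}\ge0$ of total mass one, such that for all $m\in\mathbb R^T$,*

$$r_t(Wm)=\frac{P(m+e_t)}{P(m)},\qquad \rho_x(Wm)=\frac{\sum_h\nu_{hx}\theta_h^m}{P(m)}. \tag{6}$$

*Here $P(m)=\sum_h\pi_h\theta_h^m$ and $\pi_h=\sum_x\nu_{hx}>0$. If $\sigma$ is meromorphic, then $H=1$.*

*Proof.* **Step 1: Identity (4) also holds within a group.** Write $\ell_t=\log r_t$ and $\Delta_sf(v)=f(v+w_s)-f(v)$. Then (4) says $\Delta_s\ell_t=\Delta_t\ell_s$. For distinct $s,t$ in one group, put $\kappa=\Delta_s\ell_t-\Delta_t\ell_s$. For any $u$ in another group,

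$$\Delta_u\kappa=\Delta_s\Delta_t\ell_u-\Delta_t\Delta_s\ell_u=0 .$$

These $w_u$ span $V$, so $\kappa$ is constant by (P).

Choose greedily a set $U$ of tokens, from distinct groups other than that of $s$, whose vectors form a basis of $V$. Let $\partial_u$ be the derivative along $w_u$, and let $\mathcal A_uf(v)=\int_0^1f(v+\tau w_u)\,d\tau$. These operators commute, and $\partial_u\mathcal A_u=\Delta_u$. For $u\in U'=U\cup\{s,t\}$, put $M_u=\big(\prod_{y\in U'\setminus\{u\}}\mathcal A_y\big)\ell_u$. For distinct $u,u'\in U'$,

$$\partial_uM_{u'}-\partial_{u'}M_u=\Big(\prod_{y\in U'\setminus\{u,u'\}}\mathcal A_y\Big)(\Delta_u\ell_{u'}-\Delta_{u'}\ell_u).$$

This equals $\kappa$ for $(u,u')=(s,t)$ and vanishes unless $\{u,u'\}=\{s,t\}$. Expand $w_s=\sum_{u\in U}\alpha_uw_u$ and $w_t=\sum_{u\in U}\beta_uw_u$. Then

$$\partial_sM_t=\sum_u\alpha_u\partial_tM_u=\sum_{u,u'}\alpha_u\beta_{u'}\partial_{u'}M_u=\sum_{u,u'}\alpha_u\beta_{u'}\partial_uM_{u'}=\partial_tM_s .$$

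Hence $\kappa=0$.

**Step 2: A mixing measure exists.** By Step 1, the rules $P(0)=1$ and $P(m+e_t)=P(m)r_t(Wm)$ define a positive function on $\mathbb Z^T$. By (5), the functions $P_x(m)=P(m)\rho_x(Wm)$ satisfy $\sum_bP_x(m+e_{jb})=P_x(m)$ for every $j$.

De Finetti's (1938) theorem on partial exchangeability says that a nonnegative function on $\mathbb N^T$ satisfying these equations is the moment function of a finite measure on the product of probability simplices. Apply it to $m\mapsto P_x(m-\mathbf 1)$, and multiply the resulting measure by $\prod_t\theta_t$. We obtain measures $\nu_x$ carried by the *open* simplices, with $P_x(m)=\int\theta^m\,d\nu_x$ on $\mathbb N^T$. Let $\mu=\sum_x\nu_x$, a probability measure.

**Step 3: Its support is finite.** Fix $j$. Let $\vartheta$ be an interior point of the simplex in the support of the $j$-th marginal of $\mu$. By Dirichlet's approximation theorem, there are $\tau\to\infty$ and $m(\tau)\in\mathbb N^T$, supported at position $j$, with $m(\tau)=\tau\vartheta+o(1)$.

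The vector $r_j(Wm(\tau))$ is the mean of $\theta_j$ under the probability measure proportional to $\theta^{m(\tau)}d\mu$. The functions $\theta^{m(\tau)/\tau}$ converge uniformly to $\prod_b\theta_{jb}^{\vartheta_b}$, which is maximized only at $\theta_j=\vartheta$. Hence $r_j(Wm(\tau))\to\vartheta$.

The input to the head is $\tau v+o(1)$ for a fixed $v$. By induction through the network, every preactivation and logit has the form $\alpha\tau+\beta+o(1)$. The constant term of a neuron's output is $a_+\beta+b_+$, $\sigma(\beta)$ or $a_-\beta+b_-$, according to the sign of $\alpha$. So all constant terms are determined by the $N$ signs at the hidden neurons.

Since $\vartheta$ is interior, the logits have equal slopes, and $\vartheta$ is the softmax of their constant terms. There are therefore at most $3^N$ possibilities for $\vartheta$. It follows that $\mu$ has finitely many atoms $\theta_h$ and no other mass. Put $\nu_{hx}=\nu_x(\{\theta_h\})$.

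**Step 4: Counting the atoms.** Redefine $P(m)=\sum_h\pi_h\theta_h^m$ on $\mathbb R^T$. The identities (6) hold on $\mathbb N^T$. Both sides are definable and analytic, so they extend to $\mathbb R^T$ one coordinate at a time.

If $Wm=0$, then (6) gives $P(m+m')=P(m)P(m')$ for all $m'\in\mathbb N^T$. The functions $m'\mapsto\theta_h^{m'}$ are linearly independent, so $\theta_h^m=P(m)$ for every $h$. Take $m=e_t-\sum_u\alpha_ue_u$, where $w_t=\sum_u\alpha_uw_u$ in a fixed basis of token vectors. This shows that an atom is determined by its at most $n$ basis coordinates. Thus $H\le3^{Nn}$.

**Step 5: Meromorphic activations.** Choose $m$ so that the numbers $\eta_h=\log\theta_h^m$ are distinct. For symbols $b,b'$ at a position $j$, let $\psi(\zeta)$ be the difference of their logits at the input $\zeta Wm$. By (6), for real $\zeta$,

$$e^{\psi(\zeta)}=\Phi(\zeta):=\frac{\sum_h\pi_h\theta_{h,jb}\,e^{\eta_h\zeta}}{\sum_h\pi_h\theta_{h,jb'}\,e^{\eta_h\zeta}} .$$

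The function $\psi$ extends holomorphically to $\mathbb C$ minus a closed countable set disjoint from $\mathbb R$. Indeed, such a domain is connected, and each further neuron removes only the preimage of the poles of $\sigma$. That preimage is discrete and relatively closed.

On this domain $\Phi'/\Phi=\psi'$. Every point of $\mathbb C$ is surrounded by arbitrarily small circles in the domain, and $\oint\psi'=0$ on them. So $\Phi$ has no zeros or poles. Hadamard's factorization of its numerator and denominator gives $\Phi=e^{a\zeta+a'}$. On $\mathbb R$, the function $\Phi$ lies between two positive constants, so it is constant.

Linear independence of the $e^{\eta_h\zeta}$ now shows that $\theta_{h,jb}/\theta_{h,jb'}$ does not depend on $h$. This holds for all $j,b,b'$, so $H=1$. □

### A.3 Proof of Theorem 3.1

*Proof.* Apply Lemma A.2 to the positions $j\ne o$ and the vectors $w_{oj}(b)$. Let $E$ be the deleted set, $V$ the remaining span, and $F=E\cup\{o\}$. If $V=0$, we are done.

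Otherwise, by taking $\varphi$ large enough, we obtain as many disjoint *groups* outside $F$ as any prescribed function of $|F|$. Each group has at most $D$ positions, and its vectors $w_{oj}(b)$ span $V$. We will find groups whose predictors share one embedding.

**Step 1: Groups whose tokens lift.** Let $L$ depend on $|F|$ as specified in Step 2, and let $k=|F|+LD$. We claim that there are groups $G_1,\dots,G_L$ such that, for $I=F\cup G_1\cup\dots\cup G_L$, each token $t$ of each $G_l$ has a lift $\tilde w_t\in V_I$ whose coordinates outside $G_l$ are $w_{I\setminus G_l}(t)$.

For each set $I'$ of at most $k$ positions, apply Lemma A.2 to the vectors $w_{I'}(t)$ at positions outside $I'$, with $\varphi=e(k)+D$. The deleted set $X(I')$ has size at most $kD(e(k)+D)$.

Choose $L$ distinct groups at random. Given the other choices, $G_l$ meets $X(I\setminus G_l)$ with probability less than $1/L$, provided enough groups are available. So for some choice this happens for no $l$. For that choice, $w_{I\setminus G_l}(t)$ lies in a span that survives deletion of $G_l\cup E_I$. It is therefore the projection of a vector in $V_I$, as claimed.

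**Step 2: A common part.** Let $\delta(S)$ be the dimension of the projection of $V_I$ onto the positions $S$. This function is submodular. Order the groups greedily, starting from $F$, so that each increases $\delta$ as much as possible. The increments are nonincreasing integers in $[0,D^2]$.

There are at most $D^2$ strict decreases. Hence, for $L$ large in terms of $|F|$, there is an $l$ such that $G_{l+1}$ begins a run of more than $n^2$ groups with the same increment $c$, where $n=(|F|+lD)D$. Put

$$A=F\cup G_1\cup\dots\cup G_l,\qquad Z=\{\xi\in V_I:\xi_A=0\}.$$

For distinct groups $G,G'$ in the run, greediness and submodularity give $\delta(A\cup G)=\delta(A\cup G')=\delta(A)+c$ and $\delta(A\cup G\cup G')=\delta(A)+2c$. So the projection of $Z$ onto $G\cup G'$ is the product of its projections onto $G$ and onto $G'$.

For $t=(j,b)$, write $\ell_t(\lambda)=\log g_j(\lambda_j)_b$. If $t$ belongs to $G$ and $s$ to $G'$, Lemma A.3 gives

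$$\ell_t(\lambda+\tilde w_s)-\ell_t(\lambda)=\ell_s(\lambda+\tilde w_t)-\ell_s(\lambda),\qquad\lambda\in V_I. \tag{7}$$

The left side depends only on $\lambda_G$ and the right side only on $\lambda_{G'}$. Any $\xi\in Z$ agrees on $G$ with an element of $Z$ that vanishes on $G'$. Hence both sides of (7) are invariant under translation by $Z$.

**Step 3: A shared embedding.** Apply Lemma A.2 to the groups of the run and the vectors $w_A(t)$, with $\varphi=n$. A nonempty family $\mathcal G$ remains. Its vectors span a space $V'$ of dimension at most $n$, even after up to $n$ groups are deleted.

For $G\in\mathcal G$, let $Y_G$ be the span of the lifts from the other groups of $\mathcal G$. The map $\lambda\mapsto\lambda_A$ sends $Y_G$ onto $V'$. Let $t$ belong to $G$ and let $\xi\in Y_G\cap Z$. By Step 2, the function $\ell_t(\lambda+\xi)-\ell_t(\lambda)$ is periodic under all generators of $Y_G$. By (P), it equals a constant $c'$ on $Y_G$. Then $\ell_t(0)+ic'=\ell_t(i\xi)\le0$ for all integers $i$, so $c'=0$.

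Therefore $\ell_t(\lambda)=\log r_t(\lambda_A)$ on $Y_G$, where $r_j$ is $g_j$ composed with a linear map obtained from a section $V'\to Y_G$. To check (4) at $v\in V'$, evaluate the left side of (7) at a point of $Y_G$ above $v$, and the right side at a point of $Y_{G'}$ above $v$. The two points differ by an element of $Z$, so the values agree.

For $x\in[K]^F$, put $\rho_x(\lambda_A)=q^\lambda(x_F=x)$. This is well defined, because by (3) the marginal on $F$ depends only on $\lambda_F$. The law of total probability for $q^\lambda$, with $\lambda\in Y_G$ and $j\in G$, gives (5).

**Step 4: The predictor.** Apply Proposition A.4 on $V'$. Each group spans $V$ at position $o$, so there is a linear map $m:V\to\mathbb R^T$ with $(Wm(v))_o=v$. By (3) and (6), for every context $\alpha$ on $E$,

$$g_o(v+z_o(\alpha))_a\ \propto\ \sum_{h=1}^H\nu_h(a,\alpha)\,\theta_h^{m(v)},$$

where $\nu_h(a,\alpha)$ sums $\nu_{hx}$ over the $x$ that extend $(a,\alpha)$. Taking $v=\sum_{j\notin F}w_{oj}(\omega_j)$ and $\chi_{hj}(b)=\theta_h^{m(w_{oj}(b))}$ proves (2). Both $|E|$ and $H$ are bounded by constants. If $\sigma$ is meromorphic, then $H=1$, and the product in (2) cancels on normalization. □

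### A.4 Proof of Theorem 3.2 for Regular Activations

*Proof.* The meromorphic case of (a) follows from Theorems 3.1 and 4.1(a).

For (b), the marginal on a block again lies in $\mathcal P_\sigma(N)$, so assume that $p$ has one block. Fix $o$ and choose $E,V,F$ as in Section A.3, now with $\varphi(k)=e(k+3)+D+2$. Let $J=[d]\setminus F$.

Let $I$ consist of $F$ and at most two positions of $J$, and apply Lemma A.3 with the size bound $|E|+3$. The map $\lambda\mapsto\lambda_o$ sends $\Lambda_I$ into $V$. By the choice of $\varphi$, it sends $V_I$ onto $V$.

Call $v\in V$ *generic* if $\alpha\mapsto g_o(v+z_o(\alpha))$ depends on every position of $I\setminus\{o\}$. By Theorem 4.1(a), dependence on any one such position holds for some $v$. By analyticity, generic points are dense in $V$. For generic $v$, Theorem 4.1 shows that at most one positive distribution on $I$ has this predictor of $o$.

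Consequently $q^\lambda=q^{\lambda'}$ whenever $\lambda_o=\lambda'_o$ is generic. Translating both points by the same small element of $V_I$ and passing to the limit removes the genericity assumption. We may therefore write $q^\lambda=q_I^v$ with $v=\lambda_o$.

The same uniqueness and continuity argument gives, for $j\in I\setminus F$,

$$q_I^v(x_{I\setminus j})=q^v_{I\setminus j},\qquad q_I^v(x_{I\setminus j}\mid x_j=b)=q_{I\setminus j}^{\,v+w_{oj}(b)}, \tag{8}$$

because the two sides of each equation have the same predictor of $o$.

Set $r_{jb}(v)=q^v_{F\cup j}(x_j=b)$, $\rho_x(v)=q_F^v(x)$ and $w_{jb}=w_{oj}(b)$. A linear section $V\to V_{F\cup j}$ shows that $r_j$ is a head composed with a linear map. Equation (8) implies (4) and (5) with singleton groups, so Proposition A.4 applies with $n=D$.

Let $m$ be the indicator vector of the tokens in $x_J$. Since $q_I^{z_o(\omega)}=p(x_I=\cdot\mid\omega)$, the chain rule and (6) give

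$$p(x)=P(m)\,\rho_{x_F}(Wm)=\sum_h\nu_{h,x_F}\prod_{j\in J}\theta_{h,jx_j}.$$

This is a mixture of at most $2^{|F|}3^{ND}$ product distributions. □

### A.5 Proof of Proposition 3.3

*Proof.* (a) Give symbol $b$ at the $l$-th relevant position the scalar embedding $b(K+1)^l$. Distinct local contexts then have distinct sums. A continuous non-polynomial activation interpolates any $k$ values with $k$ neurons (Pinkus, 1999, Theorem 5.1). Apply this to each logit.

(b) For $i,j$ in one block, use $w_{ij}(b)=(\log\theta_{h,jb})_{h\le m}$, where the $\theta_h$ are its mixture components. Use zero embeddings between blocks. By Bayes' rule, the logit of $a$ may be taken to be $\log\sum_h\pi_h\theta_{h,ia}\exp(z_i(\omega)_h)$. The identity $\log(e^x+e^y)=x+\mathrm{softplus}(y-x)$ computes it with $m-1$ neurons. □

## B PROOF OF THEOREM 3.2 FOR RELU

*Proof.* Assume that $p$ has one block, use the symbols $0,1$, and suppose that $d$ is sufficiently large in terms of $N$. We derive a contradiction.

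Call a function of the context *additive* if it is a sum of functions of single positions. The exponential of an additive function is *multiplicative*. Listing all activation patterns gives a constant $M$ with the following property. For each target, the truth values of $M$ additive tests $u\ge0$ determine which of $M$ additive *pieces* equals its log-odds.

Fix a target $o$ with log-odds $\psi$. A *line* is a triple of contexts differing at one position. The prediction at $*$ is a strict convex combination of the predictions at $0$ and $1$. So on each line, $\psi$ is either constant or takes three distinct values. In the second case we call the position *sensitive* at these contexts.

A *box* allows two of the letters $0,1,*$ at each of its free positions and fixes the others. It is *active* if $\psi$ changes along each of its edges. Below, "large" means tending to infinity with $d$.

**Step 1: Some context has many sensitive positions.** Suppose that every context has at most $s$. For $k\ne o$, let $\Omega_k$ be the set of contexts on the remaining positions at which $k$ is sensitive. It is nonempty by Theorem 4.1(a).

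Take a point of $\Omega_k$ and extend it by $\omega_k=0$ and by $\omega_k=1$. A position sensitive at neither extension can be changed freely without leaving $\Omega_k$. Thus $\Omega_k$ contains full lines through each of its points in all but $2s$ directions.

A nonempty set containing $t$ full lines through each of its points has at least $3^t$ points, by slicing along one line and inducting. So $\Omega_k$ has density at least $9^{-s}$. Averaging over contexts gives $d-1\le s9^s$, and $s$ is large.

**Step 2: There is a large active box.** Start at a context with many sensitive positions, and choose a second letter at each of them. Index the resulting box by the set $S$ of changed positions.

Pass to a large subset of these positions on which each test and each piece has increments of one sign: positive, zero or negative. By Ramsey's theorem, we may also assume that the outcomes of the tests depend only on $|S|$. Each test is monotone, so a single piece is used on a long interval of levels $|S|$. If its increments are nonzero, a sub-box within this interval is large and active.

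Otherwise $\psi$ equals a constant $v$ on these levels. Extend the interval maximally subject to this property. It does not contain all levels, since $\psi(\emptyset)\ne\psi(\{k\})$. Some point on an adjacent level therefore has $\psi\ne v$. Moving from it into the interval gives a large sub-box on which $\psi=v$ except at one corner.

Fix the positions outside this sub-box, and consider

$$Q(\omega)=p(x_o=1,\omega)-e^v\,p(x_o=0,\omega).$$

In each coordinate $Q(*)=Q(0)+Q(1)$, so the values on the sub-box determine $Q$. Hence $Q$ is a nonzero multiple of $\prod_kQ_k(\omega_k)$, where each $Q_k$ vanishes at exactly one letter. Take the box formed by the other two letters at each position. On it $\psi\ne v$, while the third point of the line through any of its edges has $\psi=v$. These lines are nonconstant, so the box is active.

**Step 3: Making everything multiplicative.** Any test is constant on a sub-box of half the dimension, rounded down. To see this, write its additive function as $c+\sum_ka_k\epsilon_k$ with $\epsilon_k=\pm1$. Fix the half of the terms with largest $|a_k|$ to be nonnegative if $c\ge0$, and nonpositive otherwise. The remaining terms cannot change the outcome.

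We may thus assume that $\psi$ is additive on our active box. Choose a free position $j$. After relabeling $x_j$, its two letters are $\{0,1\}$ or $\{1,*\}$.

On the box of the remaining free positions, let $A_c$ be the odds of $x_o=1$ when $\omega_j=c$. Let $B_c$ be the odds of $x_j=1$ when $\omega_o=c$. Shrink the box until all six functions are multiplicative. Then $A_1$ is nonconstant, the values $A_0,A_1,A_*$ are distinct at every point, and the two $A_c$ indexed by the letters of $j$ have constant ratio. The $2\times2$ conditional table of $(x_o,x_j)$ gives

$$B_*+A_0B_*=B_0+A_1B_0,\qquad A_*+A_*B_0=A_0+A_1B_0. \tag{9}$$

By pigeonhole, pass to a three-dimensional sub-box on which the ratio of any two terms in (9) either is constant or changes in every direction. Up to four pairwise nonproportional terms are then linearly independent. Indeed, to isolate one of them, annihilate each of the others by a weighted difference in its own direction.

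**Step 4: Contradiction.** In the first equation of (9), each class of proportional terms must balance separately. All terms are positive, so each class meets both sides. A single class would make $A_1$ constant. Matching $B_*$ with $B_0$ would give $A_0=A_1$. Hence $B_*=A_1B_0$ and $A_0B_*=B_0$, which gives $A_0A_1=1$.

Now $A_1/A_0=A_1^2$ is nonconstant. So the letters of $j$ are $\{1,*\}$, and $A_*=cA_1$ with $c\ne1$. The second equation of (9) becomes

$$A_*+(c-1)A_1B_0-A_0=0 .$$

No class can consist of one term, so all three terms are proportional. But $A_*/A_0=cA_1^2$ is nonconstant. □

## C PROOFS FOR THE MEMORY COST OF CONSISTENCY

### C.1 Proof of Theorem 4.1

*Proof.* We prove (b) first. Consider the polynomial

$$P=\sum_{x_R}p(x_R)\prod_{j\in R}u_{j,x_j}=u_{i,0}P_0+u_{i,1}P_1 .$$

It is homogeneous of degree one in each pair $u_j=(u_{j,0},u_{j,1})$. A nontrivial factorization would split these pairs between the factors, and so split $R$ into independent sets. Hence $P$ is irreducible, and $P_0,P_1$ are coprime. Define $Q_0,Q_1$ in the same way from the block of $q$ containing $i$.

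A context corresponds to setting each $u_j$ to $(1,0)$, $(0,1)$ or $(1,1)$. Equality of the predictors says that $P_1Q_0-P_0Q_1$ vanishes at all these points. This polynomial is homogeneous of degree at most two in each pair. A binary form of degree at most two with three nonproportional zeros vanishes identically. Applying this one pair at a time gives $P_1Q_0=P_0Q_1$.

By coprimality, $(P_0,P_1)$ and $(Q_0,Q_1)$ differ by a scalar. The blocks are therefore equal, and normalization shows that their laws are equal.

For (a), positions outside $R$ are clearly irrelevant. Suppose the predictor ignores some $j\in R\setminus\{i\}$. Replacing $x_j$ by an independent fair bit preserves the predictor but removes $j$ from the block. This contradicts (b). □

### C.2 Proof of Theorem 4.2

*Proof.* **Part (a).** Given any context, the unobserved vertices follow an Ising model with couplings $\pm\operatorname{artanh}(1/10)$ on the observed edges. Each neighbor has total variation influence at most $1/10$, so the influences on a vertex sum to at most $0.3$.

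By Dobrushin's comparison theorem (Georgii, 1988, Theorem 8.20), masking everything beyond distance $r$ changes the law of a target vertex, or of the endpoints of a target edge, by $O(0.3^r)$. All true predictions are bounded away from $0$ and $1$. So for some $r=r(\varepsilon)$, the local predictor has KL error at most $\varepsilon$ in every context. It reads boundedly many positions, and the construction of Proposition 3.3(a) implements it.

**Part (b).** Let $q$ be the joint of the model. The chain rule in a uniformly random order gives

$$d\,\mathcal L(f)=\mathrm{KL}(p_d\|q)\ \ge\ \mathcal K:=\mathbb E_Y\,\mathrm{KL}\big(p_d(U=\cdot\mid Y)\,\|\,q(U=\cdot\mid Y)\big).$$

All expectations and information quantities below are under $p_d$. Let $\kappa=\log2-H(Z_e)>0$ and $\gamma=\kappa/4<1/3$. The edge variables of a spanning tree are independent and uniform, so $I(U;Y)\ge(n-1)\kappa$.

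Call $y$ *split* if every block of $q(U=\cdot\mid y)$ has at most $(1-\gamma)n$ vertices. For such $y$, some union $S$ of blocks has size between $\gamma n$ and $(1-\gamma)n$. By expansion, $\Omega(n)$ edges leave $S$. A greedy choice gives an induced matching containing at least $1/13$ of them.

Given $y$ and the unmatched vertices, the matched pairs are independent under $p_d$. Each pair has one of finitely many laws, none of them a product. Since $q(\cdot\mid y)$ factors across $S$, the chain rule for information gives

$$\mathrm{KL}\big(p_d(\cdot\mid y)\,\|\,q(\cdot\mid y)\big)\ge I(U_S;U_{S^c}\mid Y=y)\ge c_1n \tag{10}$$

for an absolute constant $c_1>0$. If $\Pr(Y\text{ is split})\ge\gamma$, then $\mathcal K\ge\gamma c_1n$ and we are done.

Otherwise, put $M(y)=0$ for split $y$. For other $y$, put $M(y)=(v,m_v(y))$, where $v$ is the first vertex of the unique large block $R$. By Theorem 4.1(b), a nonzero value of $M$ determines both $R$ and the distribution $q(U_R=\cdot\mid y)$. Conditional on $M=m\ne0$, the expected divergence in $\mathcal K$ is therefore at least

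$$I(U_R;Y\mid M=m)\ \ge\ I(U;Y\mid M=m)-\gamma n .$$

The event $M=0$ contributes at most $\gamma n$ to $I(U;Y\mid M)$. Also $I(U;Y\mid M)\ge I(U;Y)-H(M)$. Hence

$$\mathcal K\ \ge\ (n-1)\kappa-\log(n2^B+1)-2\gamma n .$$

For $B\le\kappa n/8$ and large $n$, this is at least $\kappa n/4$.

**Part (c).** By Theorem 3.2, every block of $q$ is a mixture of at most $C'$ products, where $C'$ depends only on $N$ and $\sigma$. If no block contains more than $(1-\gamma)n$ vertices, then every $y$ is split and (10) applies.

Otherwise, let $R$ be the set of vertices in the large block, and let $\bar q$ be the uniform average of its mixture components on $R$. Then $q(u_R\mid y)\le C'\bar q(u_R)$ for all $y$. Thus

$$\mathcal K\ \ge\ I(U_R;Y)-\log C'\ \ge\ (n-1)\kappa-\gamma n-\log C',$$

which is at least $\kappa n/4$ for large $n$. Since $d=5n/2$, a sufficiently small absolute constant $c$ works in both (b) and (c). □
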